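# Multi-Access Communications with Energy Harvesting and Channel Memory: The Worst-Case Loss of the Myopic Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point schedules $K$ out of $N$ statistically identical energy harvesting (EH) nodes in each time slot (TS), and a scheduled node transmits only if it is *operative*. Blasco and Gündüz proved that the myopic policy (MP) is optimal in two settings, assuming that the operative states are independent over time. This paper studies how far that assumption can be relaxed. Each operative state is modelled as a positively correlated two-state Markov chain with coherence time $L$, observed only when the node is scheduled. Performance is measured by the long-run average throughput. Both optimality results are shown to fail for every $L>1$. For batteryless nodes, the worst-case ratio of the optimal throughput to that of MP lies between $L$ and $(\sqrt L+2)^2$. For nodes with batteries whose harvester is reset by each transmission, and $N\ge 2K$, the worst-case ratio is $(\frac12+o(1))\sqrt L$ as $L\to\infty$. For a given network size, the latter ratio is $\Theta(\sqrt{\min\{L,N/K\}})$.

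## I. Introduction

A wireless node powered by energy harvesting (EH) can use a channel only if it has energy, data and a good link at the same time. An access point (AP) usually learns about these only by scheduling the node. Each scheduling decision therefore affects both the present throughput and the information available later. The myopic policy (MP) ignores the second effect and schedules the nodes with the largest expected immediate throughput.

Blasco and Gündüz [1] showed that MP loses nothing in two settings with positively correlated Markov energy arrivals. In the first, nodes have finite batteries and cannot harvest while they transmit. In the second, nodes have no batteries. In both, data availability and link quality are summarised by an *operative* state that is drawn afresh in every time slot (TS). Fading and traffic are often bursty, so it is natural to ask whether these results survive, at least approximately, when the operative state has memory.

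We let the operative state be a two-state Markov chain with correlation $\lambda\in[0,1)$ and coherence time $L=1/(1-\lambda)$. The model of [1] is the case $L=1$. The nodes remain independent and identical, and MP knows all the statistics and uses all its observations. We study the worst-case ratio of the optimal long-run average throughput to that of MP. For every number of channels $K$, our contributions are the following:

- We show that neither optimality result of [1] extends to any $L>1$.
- For non-simultaneous harvesting and transmission, under the EH assumptions of [1] and with $N\ge2K$ nodes, we show that the worst-case ratio is $(\frac12+o(1))\sqrt L$ as $L\to\infty$. For given $N$ it is $\Theta(\sqrt{\min\{L,N/K\}})$.
- For batteryless nodes with positively correlated EH processes, we show that the worst-case ratio is at least $L$ and at most $(\sqrt L+2)^2$.

In each setting, the example and the guarantee thus agree in the leading constant as $L\to\infty$. We do not determine the exact worst-case ratio at a fixed $L>1$.

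Section II reviews earlier work, and Section III gives the model and two basic lemmas. Sections IV and V treat the two settings, and Section VI concludes. The two longest proofs are in the appendices.

## II. Related Work

The optimality of MP for EH nodes with static channels was established in [2] for unit storage, and in [3] for larger batteries in special cases. Reference [1] introduced the random, memoryless operative state.

Channel memory without energy constraints is also well understood. For identical, positively correlated two-state channels, MP stays on a channel until it fails and then moves to the next [4]. It is optimal for single and multiple plays [5], [6]. Throughput bounds for this rule and for arbitrary policies appear in [4], [7]. Our Lemmas 1 and 2 are versions of those bounds, and we claim no novelty for them. Sufficient conditions for optimality with multi-state channels are given in [8], and [9] is a recent survey. Thus MP is known to handle energy dynamics alone and channel memory alone. The losses found here come from their combination.

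The closest negative result is due to Guha, Munagala and Shi [10], who showed that MP can lose a factor $\Omega(N)$ on *non-identical* two-state arms. In their example a safe arm stops MP from exploring the others. Our examples use the same idea, but all nodes are identical, and the safe option is created by MP's own observations.

With static channels, the first setting of [1] is a recharging bandit with concave rewards, for which the greedy policy loses at most a constant factor [11]. We show that hidden Markov channels make its loss unbounded. Age-of-information scheduling over hidden Markov channels is studied in [12], where MP serves as a numerical benchmark. We are not aware of earlier worst-case bounds for MP in either setting of [1] with a Markov operative state.

## III. System Model

In TS $n$ the AP schedules a set $\mathcal K(n)$ of $K$ out of $N$ nodes. Let $C_i(n)=1$ if node $i$ is operative, and $C_i(n)=0$ otherwise. A node that is scheduled and operative is *active*. It spends all its energy, delivers one unit of throughput per unit of energy, and reports its EH state. All other nodes are *idle*. A scheduled inoperative node reveals only that it is inoperative.

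The processes $C_i$ are independent stationary Markov chains, unaffected by scheduling and harvesting. In each TS, $C_i$ keeps its value with probability $\lambda=1-1/L$. Otherwise it is *redrawn* as a Bernoulli variable with mean $p\in(0,1)$. Every irreducible two-state chain with nonnegative correlation has this form. We write

$$\nu=N/K,\qquad m=\min\{L,\nu\}.$$

Let $\omega_i(n)$ be the probability that $C_i(n)=1$ given the AP's observations. It equals $p$ if node $i$ has never been scheduled. If the value $c$ was last observed $t$ TSs earlier, then

$$\omega_i(n)=p+(c-p)\lambda^t. \tag{1}$$

Under every policy, $\omega_i(n)\ge p/L$ and $\mathbb E\,\omega_i(n)=p$. For integers $h\ge1$, Bernoulli's inequality gives

$$\frac{h}{h+L}\le 1-\lambda^h\le\frac hL. \tag{2}$$

The *index* $x_i(n)$ is the conditional expected throughput of node $i$ if it is scheduled. MP schedules $K$ nodes of largest index, breaking ties arbitrarily. We denote the sum of their indices by $R(n)$. The throughput of a policy is

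$$\liminf_{T\to\infty}\frac1T\sum_{n=1}^T\mathbb E\sum_{i\in\mathcal K(n)}x_i(n). \tag{3}$$

We denote the throughput of MP by $g$, and the supremum over all causal policies by $J^*$.

For a given policy, $\langle X\rangle$ denotes the limit of $T^{-1}\sum_{n\le T}\mathbb EX(n)$ along a sequence of horizons attaining (3). The sequence is thinned so that the countably many bounded averages used below converge. A *rate* is an average of this kind. Boundary terms of bounded expectation do not affect rates and are omitted.

An *epoch* of a node is the interval from one redraw of $C_i$ to just before the next. A *first visit* is the first scheduling of a node in its current epoch. A first visit that finds the node operative is a *discovery*. Its *tail* consists of that TS and the rest of the epoch.

**Lemma 1.** *Under any policy, let $fK$ be the rate of first visits. Then $f\le m/L$, and discoveries have rate $fKp$. Every transmission lies in the tail of a discovery. Given the past, the length of a tail is geometric with mean $L$.*

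*Proof.* There are $K$ schedulings per TS, and epochs start at rate $N/L$. Hence $f\le\min\{1,\nu/L\}=m/L$. The value of an unvisited epoch is independent of the observations and the redraw times, so it equals 1 with probability $p$. The other statements follow from the definitions. ∎

The *stay-or-switch* rule on $d$ nodes with period $b$ schedules one of these nodes every $b$ TSs. It keeps the same node after an operative visit, and otherwise moves to the next in cyclic order.

**Lemma 2.** *Let $w=p(1-\lambda^{bd})$ and $v=(1-p)(1-\lambda^b)$. Whatever was observed before the rule starts, its first $D>d$ visits contain at least $(w(D-d)-1)/(w+v)$ operative visits in expectation.*

*Proof.* Let $\sigma_j$ be the probability that visit $j$ is operative. After a failure at visit $j\ge d$, the next node is visited at least $bd$ TSs after its last observation, if any. By (1),

$$\sigma_{j+1}\ge(1-v)\sigma_j+w(1-\sigma_j).$$

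Summing over $d\le j<D$ proves the claim. ∎

## IV. Nodes with Batteries and Non-Simultaneous Harvesting and Transmission

In this section each node has a battery of capacity $B$. Its EH process is a two-state Markov chain with transition probabilities $p_{ij}$, which supplies one unit of energy in state 1. An active node harvests nothing, and its EH state is reset to 0 with probability $e_0$ and to 1 otherwise. As in [1, Theorem 2], we assume

$$p_{11}\ge p_{01},\qquad e_0\le \frac{p_{10}}{p_{01}+p_{10}}.$$

All nodes start with an empty battery and a reset harvester. Throughout the section, $N\ge2K$.

### A. Definitions

The *idle count* $l_i(n)$ starts at 0. It returns to 0 after each TS in which node $i$ is active, and otherwise increases by one. The index is

$$x_i(n)=\omega_i(n)\,r(l_i(n)),\qquad r(l)=\mathbb E\min\{B,X_1+\dots+X_l\},$$

where $X_0,X_1,\dots$ is the EH chain started from the reset distribution.

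The function $r$ is nondecreasing and concave, with $r(0)=0$. This corresponds to [1, Property 1], and it can be checked directly. Under our assumptions, $X_1,X_2,\dots$ can be generated as a random number $G\ge0$ of ones followed by an independent stationary chain $X'$. Given $G$, the first $\min\{G,B\}$ increments of the expected battery level equal 1. If $G\ge B$, the remaining increments are 0. Otherwise they are $\Pr(X'_j=1,\ X'_1+\dots+X'_{j-1}<B-G)$ for $j\ge1$, and these are nonincreasing by stationarity.

We exclude the trivial case $r\equiv0$, and scale throughput so that $r(1)=1$. For $n\ge2$, at most $K$ nodes have idle count 0, and all others have positive index. Hence MP schedules only nodes with $l_i\ge1$.

**Definition 1.** $\Gamma_1(L,K,N)$ is the supremum of $J^*/g$ over $p$, $B$ and all EH parameters satisfying the assumptions above.

### B. The worst-case loss of MP

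Lemma 3 gives the example. Lemmas 4 and 5 bound the throughput of MP from below, and Theorem 1 compares these bounds with an arbitrary policy.

**Lemma 3.** *Let $L>1$, and let $B\ge2$ and $d\ge1$ be integers with $N\ge Kd(B+1)$. Put $p^*=\lambda^2/(B-1+\lambda^2)$. Then*

$$\frac1{\Gamma_1(L,K,N)}\le p^*+(1-p^*)\frac{1-\lambda^{B+1}}{1-\lambda^{d(B+1)}}\le\frac1B+\frac{B+1}L+\frac1d. \tag{4}$$

*Proof.* Take $p_{01}=p_{11}=1$ and $e_0=0$, so that $r(l)=\min\{l,B\}$. Take $p<p^*$, which is equivalent to

$$pB<u:=p+(1-p)\lambda^2.$$

We claim that MP schedules every active node again exactly two TSs later. Suppose that this has held before TS $n$. A node last observed to be operative was then active in TS $n-1$ or $n-2$, and its index is $0$ or $u$, respectively. Every other node has $\omega_i\le p$, and hence index at most $pB<u$. At most $K$ nodes were active in TS $n-2$, so all of them are scheduled. This proves the claim. No index ever exceeds $u$, and therefore $g\le Ku$.

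For a competing policy, assign a separate group of $d$ nodes to each pair formed by a channel and a residue class of TSs modulo $B+1$. Run stay-or-switch with period $B+1$ on each group. After the first $B$ TSs, every scheduled node has a full battery. Lemma 2 with $b=B+1$ gives $J^*\ge KBw/(w+v)$.

As $p\uparrow p^*$ we have $u\to p^*B$, which gives the first inequality. The second follows from $p^*\le1/B$ and (2). ∎

In this example MP returns to a good link too early and collects a single unit of energy each time. The competing policy lets the battery fill, and uses the intervening TSs to find and serve other good links.

**Lemma 4.** *Let $\rho=Kpm/L$. For every integer $t\ge0$,*

$$Kp\,r(t)\le g\,(1+2t/\nu), \tag{5}$$

$$\rho\,r(t)\le g\,(6+4t\rho/N). \tag{6}$$

*Proof.* Assume $t\ge1$, and let $Y(n)$ be the number of nodes with $l_i(n)<t$ under MP. Split the TSs of each node into cycles, each ending with a transmission. In a cycle that ends with idle count $l\ge1$, the number of TSs with $l_i<t$ is

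$$\min\{l+1,t\}\le2\min\{l,t\}\le 2t\,r(l)/r(t),$$

by concavity. An unfinished cycle has at most $t$ such TSs. Hence

$$r(t)\langle Y\rangle\le2tg. \tag{7}$$

Since MP selects the largest indices,

$$\nu R\ge\sum_i x_i\ge r(t)\Big(\sum_i\omega_i-Y\Big).$$

Averaging and using (7) gives (5).

Next let $h=\lceil\nu/2\rceil$. At most $N/2$ nodes were scheduled in the previous $h-1$ TSs. By (1) and (2), each of the others has

$$\omega_i\ge \frac{p\nu}{\nu+2L}\ge\frac{\rho}{3K}.$$

Thus $\nu R\ge\frac{\rho}{3K}r(t)(N/2-Y)$. Averaging and using (7) gives (6). ∎

The next lemma shows that MP delivers at least about $r(1)$ per channel once $pm$ is large.

**Lemma 5.** *Let $p\le1/2$, let $A\ge8$ be an integer, and put $c_A=96A\,4^{A+1}$. Then*

$$\Big(1-\frac7A\Big)K\le g+\frac{c_A\,g}{pm}.$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *In the setting of this section, the following hold for every $K\ge1$.*

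*(a) $\Gamma_1(L,K,N)>1$ whenever $L>1$ and $N\ge6K$.*

*(b) There is an absolute constant $c$ such that, for all $L\ge1$ and $N\ge2K$,*

$$\tfrac15\sqrt{\min\{L,N/K\}}\le\Gamma_1(L,K,N)\le c\sqrt{\min\{L,N/K\}}.$$

*(c) As $L\to\infty$, uniformly in $K$,*

$$\frac{\sqrt L-1}2\le\sup_{N\ge2K}\Gamma_1(L,K,N)\le\Big(\frac12+O\Big(\frac1{\log L}\Big)\Big)\sqrt L.$$

*Proof.* The lower bounds follow from Lemma 3. For (a), take $B=d=2$ in the first inequality of (4). For (b), the bound is trivial if $m<25$, and otherwise we take $B+1=d=\lfloor\sqrt m\rfloor$. For (c), take $B=\lceil\sqrt L\rceil$ and let $d\to\infty$. This gives a ratio of at least $L/(2\sqrt L+2)\ge(\sqrt L-1)/2$.

For the upper bounds, fix any policy, with throughput $J$ and first-visit rate $fK$. Its throughput is the rate of the sum of $r(l_i)$ over its transmissions. Inequalities (5) and (6) are pointwise bounds on $r$, so they apply to these transmissions too.

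Discoveries have rate $fKp\le\rho$, and their idle counts sum to at most $N$ per TS. By (6), they contribute at most $10g$.

The other transmissions have rate at most $(1-f)K$. The idle period preceding each of them lies within the tail of a discovery. By Lemma 1, their idle counts sum to at most $fKpL$ per TS. We bound their contribution once by $r(l)\le l$ and once by (5). Since $fL\le m\le\nu$, we obtain

$$J\le10g+\min\Big\{fKpL,\ g\Big(\frac{1-f}p+2\Big)\Big\}.$$

If $p>1/2$, then $J\le14g$. Otherwise, Lemma 5 and $fL\le m$ give

$$fKpL\le \frac{g\,(fpL+c_A)}{1-7/A}.$$

The minimum of two nonnegative numbers is at most their geometric mean. Hence, in both cases,

$$\frac Jg\le12+8c_A+\sqrt{\frac{f(1-f)L}{1-7/A}}\le12+8c_A+\sqrt{\frac{\min\{L/4,\nu\}}{1-7/A}}.$$

Taking $A=8$ proves (b). Taking $A=\max\{8,\lceil\frac14\log_4L\rceil\}$ gives $c_A=O(L^{1/4}\log L)$ and proves (c). ∎

## V. Batteryless Nodes

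We now turn to the setting of [1, Theorem 3]. The energy $E_i(n)\in\{0,1\}$ available to node $i$ in TS $n$ cannot be stored, and it is observed only if the node is active. The processes $E_i$ are stationary Markov chains, independent of each other and of the operative states. We assume $p_{01},p_{10}>0$ and $p_{11}\ge p_{01}$.

### A. Definitions

We write

$$\pi=\frac{p_{01}}{p_{01}+p_{10}},\quad \mu=p_{11}-p_{01},\quad M=\frac1{1-\mu},\quad a=p\pi,\quad y=p(M-1).$$

The process $E_i$ keeps its value with probability $\mu$, and is otherwise redrawn with mean $\pi$. This defines *EH epochs*.

Let $Z_i(n)=C_i(n)E_i(n)$. A *success* is a scheduling with $Z_i(n)=1$. Each observation fixes values of individual chains, so all $2N$ chains remain independent given the observations. In particular, $x_i=\omega_is_i$, where $s_i$ is the conditional probability that $E_i=1$.

**Definition 2.** $\Gamma_2(L,K)$ is the supremum of $J^*/g$ over $N\ge K$, $p$ and all such EH processes.

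### B. The worst-case loss of MP

Lemma 6 gives the example. Lemma 7 bounds every policy from above, and Lemma 8 bounds MP from below.

**Lemma 6.** *For every $L>1$, $K\ge1$ and $p\in(0,1)$, the supremum of $J^*/g$ over $N$, $\pi$ and $M$ is at least $L/(1+p(L-1))$.*

*Proof.* See Appendix B. ∎

In the example, harvesting nodes are rare and long-lived. Once MP has found $K$ of them, it keeps scheduling them even while their links are bad. A better policy identifies many harvesting nodes and switches among them.

**Lemma 7.** $J^*\le\min\{Na,\ KpL,\ Ka(L+y)\}$.

*Proof.* The first bound holds because $\mathbb EZ_i(n)=a$. The second follows from Lemma 1.

For the third, call a transmission *revealing* if it is the node's first in its current EH epoch. The number of revealing transmissions in a tail is at most one plus the number of EH redraws after the tail's first TS. Its mean is therefore at most $1+(L-1)/M$. By Lemma 1, revealing transmissions have rate at most $Kp(L+M-1)/M$.

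The value of an unobserved EH epoch is independent of the observations, the redraw times and the operative states. So a revealing transmission finds $E_i=1$ with probability $\pi$. Given this, the expected number of operative TSs in the rest of that EH epoch, including the present TS, is

$$\sum_{t\ge0}\mu^t\big(p+(1-p)\lambda^t\big)=pM+\frac{(1-p)LM}{L+M-1}.$$

Every success occurs in one of these TSs. Multiplying the three factors gives $Ka(L+p(M-1))$. ∎

**Lemma 8.** *With $\varepsilon=\sqrt{2g/(Na)}$,*

$$g\ge Ka\,(1-\varepsilon)\,G(\pi,y),\qquad G(\pi,y)=1+\frac{(1-\pi)\,y}{\big(1+\sqrt{\pi(y+1)}\big)^2}.$$

*Proof.* We first bound $\theta(n)$, the smallest index scheduled by MP. Let $V=\sum_{i\notin\mathcal K}x_i$, so that $\theta\ge V/N$. Fix a scheduled node $j$. Every unscheduled node $i$ satisfies $x_i^2\le x_ix_j$. Hence

$$V^2\le\sum_{i\ne k}x_ix_k,$$

where the sum runs over all ordered pairs of distinct nodes.

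By conditional independence, $\mathbb E[x_ix_k]=\mathbb E[Z_iZ_k]=a^2$ for $i\ne k$. Thus $\mathbb EV^2\le(Na)^2$. Since $\mathbb EV=Na-\mathbb ER$, it follows that $\mathbb E(Na-V)^2\le2Na\,\mathbb ER$. Jensen's inequality then gives

$$\langle(a-\theta)^+\rangle\le a\varepsilon. \tag{8}$$

Next we maintain a set $\mathcal H(n)$ of at most $K$ *marked* nodes, initially empty. Marks are used only in the analysis and do not influence MP. Fix $z\in(0,1)$. Before the outcomes of TS $n$ are seen, choose

$$\mathcal D(n)\subseteq\mathcal K(n)\setminus\mathcal H(n),\qquad |\mathcal D(n)|=K-|\mathcal H(n)|.$$

Each node of $\mathcal D(n)$ that has a success is marked for the next $\Lambda\ge0$ TSs. Here $\Lambda$ is drawn independently of everything else, with $\Pr(\Lambda\ge t)=z^t$.

Let $\gamma=\langle\sum_{i\in\mathcal D}x_i\rangle$ be the rate of these successes, and put $\tau=pz/(1-z)$. Then $\langle|\mathcal H|\rangle=\gamma\tau/p$. By (8),

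$$\gamma\ge\langle|\mathcal D|\,\theta\rangle\ge a(K-\gamma\tau/p)-Ka\varepsilon,$$

and therefore

$$\gamma\ge\frac{Ka(1-\varepsilon)}{1+\pi\tau}. \tag{9}$$

The set $\mathcal H\cup\mathcal D$ has $K$ elements and depends only on past observations and independent randomness. Since MP maximises the sum of the indices, $g\ge\langle\sum_{i\in\mathcal H\cup\mathcal D}Z_i\rangle$. The probability that $Z_i=1$ exactly $t\ge1$ TSs after a success is

$$\big(p+(1-p)\lambda^t\big)\big(\pi+(1-\pi)\mu^t\big)\ge a+p(1-\pi)\mu^t.$$

Using $pz\mu/(1-z\mu)=\tau y/(\tau+y+p)$, we obtain

$$g\ge\gamma\Big(1+\pi\tau+\frac{(1-\pi)\tau y}{\tau+y+1}\Big).$$

Substituting (9) and choosing $z$ so that $\tau=\sqrt{(y+1)/\pi}$ proves the lemma. ∎

**Theorem 2.** *For batteryless nodes with $p_{11}\ge p_{01}$, and for all $L\ge1$ and $K\ge1$,*

$$L\le\Gamma_2(L,K)\le(\sqrt L+2)^2.$$

*Proof.* The lower bound is trivial for $L=1$. For $L>1$ it follows from Lemma 6 by letting $p\to0$.

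For the upper bound, put $\phi=J^*/g$ and $\xi=J^*/(Ka)$. Since $\nu R\ge\sum_ix_i$, we have $g\ge Ka$. We may therefore assume that $\delta=\xi-L>0$.

Lemma 7 gives $\pi\le L/\xi$ and $y\ge\delta$. The function $G$ decreases in $\pi$ and increases in $y$, so

$$G(\pi,y)\ge1+\frac{\delta^2}{\big(\sqrt{L+\delta}+\sqrt{L(\delta+1)}\big)^2}.$$

By the Cauchy–Schwarz inequality, the denominator is at most

$$(1+\sqrt L)\big(L+\delta+\sqrt L(\delta+1)\big)=(1+\sqrt L)^2(\delta+\sqrt L).$$

Since $\delta^2/(\delta+\sqrt L)\ge\delta-\sqrt L$, it follows that

$$(1+\sqrt L)^2\,G(\pi,y)\ge(1+\sqrt L)^2+\delta-\sqrt L\ge\xi.$$

Lemma 8 now gives $\phi(1-\varepsilon)\le(1+\sqrt L)^2$. Also, $J^*\le Na$ implies $\varepsilon\le\sqrt{2/\phi}$. Hence

$$\sqrt\phi\,(\sqrt\phi-\sqrt2)\le(1+\sqrt L)^2.$$

Since $(\sqrt L+2)(\sqrt L+2-\sqrt2)>(1+\sqrt L)^2$, we conclude that $\sqrt\phi\le\sqrt L+2$. ∎

## VI. Conclusions

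The memoryless operative state is essential to both optimality theorems of [1]. With coherence time $L$, the worst-case loss of MP in average throughput is asymptotically a factor $L$ for batteryless nodes. It is asymptotically a factor $\sqrt L/2$ for non-simultaneous harvesting and transmission with $N\ge2K$. For a fixed coherence time the loss remains bounded, regardless of the network size, the battery capacity and the memory of the EH process.

Our upper bounds do not tend to 1 as $L\to1$, and the exact worst-case ratios at fixed $L>1$ remain open. In particular, we do not know whether $\Gamma_2(L,K)=L$ for all $L$.

## Appendix A: Proof of Lemma 5

Put $\kappa=4^{-A-1}$, so that $c_A=96A/\kappa$. If $m<2A/\kappa$, then (5) with $t=1$ gives

$$K\le\frac{2g}p\le\frac{4Ag}{\kappa pm},$$

and the lemma holds. Assume from now on that $m\ge2A/\kappa$, and set

$$h=\lfloor\kappa m\rfloor\ge\frac{\kappa m}2,\qquad k=Kh\le\kappa N,\qquad w=\frac{ph}{4L},\qquad t=\Big\lceil\frac{AL}p\Big\rceil.$$

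**Step 1: MP rarely schedules a node with a small $\omega_i$.** Let $U(n)$ be the number of scheduled nodes with $\omega_i<w$. We show that

$$\langle U\rangle\le5K/A. \tag{10}$$

Let $\ell=\ell(n)$ be the $(k+1)$-th largest idle count. Among the $k+1$ nodes with the largest idle counts, at least one is not scheduled in any of the TSs $n-h+1,\dots,n$. By (1), (2) and $h\le L$, its index is at least $2w\,r(\ell)$. Hence every scheduled node satisfies $\omega_ir(l_i)\ge2w\,r(\ell)$.

Suppose that $\ell\ge1$ and that a scheduled node has $\omega_i<w$. Then $l_i>\ell$, and concavity gives $r(l_i)\le r(\ell)\,l_i/\ell$. So $\omega_il_i\ge2w\ell$, and

$$\omega_i(l_i-\ell)\ge w\ell. \tag{11}$$

Let $\Psi(n)$ be the sum of the $k$ largest idle counts. For every real $s$ we have $\Psi\le ks+\sum_i(l_i-s)^+$, with equality at $s=\ell$. Applying this in TS $n+1$ with $s=\ell(n)+1$ gives

$$\Psi(n+1)\le\Psi(n)+k-\sum_{i\text{ active in TS }n}\big(l_i(n)-\ell(n)\big)^+.$$

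Since $\Psi\ge0$ and $\Psi(1)=0$, it follows that $\langle\sum_{i\in\mathcal K}\omega_i(l_i-\ell)^+\rangle\le k$. With (11), this yields

$$\langle U\,\mathbf 1\{\ell\ge t\}\rangle\le\frac k{wt}\le\frac{4K}A.$$

For $n>t$, the number of nodes that were inoperative in all of the previous $t$ TSs is binomial with parameters $N$ and

$$q=(1-p)(1-p/L)^{t-1}\ge\tfrac12\,4^{-A}=2\kappa.$$

Here we used $1-x\ge4^{-x}$ for $0\le x\le\frac12$. All these nodes have $l_i\ge t$. So if $\ell<t$, there are at most $k\le Nq/2$ of them. Chebyshev's inequality gives

$$\Pr(\ell<t)\le\frac4{Nq}\le\frac2{\kappa m}\le\frac1A.$$

Since $U\le K$, this proves (10).

**Step 2: MP accumulates operative nodes.** Let $T_0=\lfloor L/A\rfloor\ge L/(2A)$. For the analysis only, we maintain a set $\mathcal H(n)$ of at most $2K$ marked nodes, initially empty. Before the outcomes of TS $n$ are seen, choose

$$\mathcal D(n)\subseteq\mathcal K(n)\setminus\mathcal H(n),\qquad|\mathcal D|=\min\{|\mathcal K\setminus\mathcal H|,\ 2K-|\mathcal H|\}.$$

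Each operative node of $\mathcal D(n)$ is marked for the next $T_0$ TSs. Let $\gamma=\langle\sum_{i\in\mathcal D}\omega_i\rangle$ be the marking rate. Then $\langle|\mathcal H|\rangle=\gamma T_0\le2K$.

Given the past at the moment of marking, the node is operative in each of its marked TSs with probability at least $\lambda^{T_0}\ge1-1/A$. Since $\mathcal H$ is determined by the observations,

$$\Big\langle\sum_{i\in\mathcal H}\omega_i\Big\rangle\ge\Big(1-\frac1A\Big)\gamma T_0,\qquad\Big\langle\sum_{i\in\mathcal H}(1-\omega_i)\Big\rangle\le\frac{2K}A. \tag{12}$$

There are always $K-|\mathcal D|$ marked nodes with $l_i\ge1$. If $\mathcal D=\mathcal K\setminus\mathcal H$, take the nodes of $\mathcal K\cap\mathcal H$. Otherwise $|\mathcal H|=2K-|\mathcal D|$, and at most $K$ nodes have $l_i=0$. Nodes with $l_i\ge1$ have $x_i\ge\omega_i$, so

$$R\ge K-|\mathcal D|-\sum_{i\in\mathcal H}(1-\omega_i).$$

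By (12), $\langle|\mathcal D|\rangle\ge(1-2/A)K-g$. Then (10) gives

$$\gamma\ge w\big(\langle|\mathcal D|\rangle-\langle U\rangle\big)\ge w\big((1-7/A)K-g\big). \tag{13}$$

On the other hand, the marked nodes with $l_i\ge1$ can be split into two sets of size at most $K$. Hence

$$\sum_{i\in\mathcal H}\omega_i\le2R+|\{i:l_i=0\}|.$$

The average of the last term is the transmission rate. This is at most $g$, because each transmission of MP has $r(l_i)\ge1$. By (12), $\gamma T_0\le6g$. Combining this with (13) and $wT_0\ge\kappa pm/(16A)$ proves the lemma. ∎

## Appendix B: Proof of Lemma 6

Fix $L$, $K$, $p$, an integer $d\ge1$, a value $\pi<1/(6L)$, and $N\ge Kd$. Let $M\to\infty$ through even integers, with $p_{01}=\pi/M$ and $p_{10}=(1-\pi)/M$.

**Step 1: A good policy.** Divide time into frames of $NF+F^2$ TSs. In the first $NF$ TSs of a frame, schedule each node for at least $F$ consecutive TSs. If at least $Kd$ nodes report $E_i=1$, assign $d$ of them to each channel, and run stay-or-switch with period 1 for the rest of the frame. Otherwise schedule arbitrarily.

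Some node fails to report with probability at most $N(1-p/L)^{F-1}$. Some EH state changes during the frame with probability at most $N(NF+F^2)/M$. Apply Lemma 2 conditionally on the first part of the frame, and let $M\to\infty$ and then $F\to\infty$. With $w=p(1-\lambda^d)$, this gives

$$\liminf_{M\to\infty}J^*\ge K\,\Pr\big(\mathrm{Bin}(N,\pi)\ge Kd\big)\,\frac w{w+(1-p)/L}. \tag{14}$$

**Step 2: The indices under MP.** Put $Q=\lceil M\ln(1/\pi)\rceil$. Suppose that a node was last active $t\ge1$ TSs ago. Call it *hot* if that transmission was a success and $t\le M/2$. Call it *stale* if that transmission was a success and $M/2<t\le Q$. All other nodes are *cold*.

A hot node has $s_i\ge\mu^t\ge1/2$, so its index is at least $p/(2L)>3p\pi$. For a cold node there are three cases:

- If it has never been active, then $x_i\le p\pi$.
- If its last transmission showed $E_i=0$, then $x_i\le(p+\lambda^t)\,\pi\min\{1,t/M\}\le p\pi+\pi L/M$, because $t\lambda^t\le L$.
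- If $t>Q$, then $s_i\le\pi+\mu^Q\le2\pi$, so $x_i\le2\pi(p+\lambda^Q)$.

For large $M$, every cold node therefore has index at most $3p\pi$. Call a TS *orderly* if it has no stale node and at most $K$ hot nodes. In an orderly TS, MP schedules every hot node.

**Step 3: Almost every TS is orderly.** Fix $n>M^2$, and consider two events concerning the previous $M^2$ TSs:

1. There is a run of $Q$ consecutive TSs in which $E_i=0$ for all nodes.
2. No node is inoperative for $M/2$ consecutive TSs.

Event 2 fails with probability at most $NM^2(1-p/L)^{M/2-1}$. For event 1, split the window into blocks of $M+Q$ TSs. Given the past, the last $Q$ TSs of a block form such a run with probability at least

$$\big[(1-\pi)(1-\mu^M)(1-\pi/M)^Q\big]^N.$$

This is bounded away from zero as $M\to\infty$, while the number of blocks tends to infinity. So both events hold with probability at least $1-\eta$, where $\eta\to0$ as $M\to\infty$, uniformly in $n$.

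Suppose that both events hold, and let $n_0$ be the TS just after the run. All nodes are cold in TS $n_0$. Assume that TSs $n_0,\dots,n'$ are orderly, where $n'<n$. Every node that is hot in TS $n'+1$ was scheduled in TS $n'$, so there are at most $K$ such nodes.

A node that is stale in TS $n'+1$ would have been hot and idle in the preceding $M/2$ TSs. These TSs come after $n_0$, when the node was cold. It would thus have been scheduled and inoperative in all of them, contradicting event 2. By induction, TS $n$ is orderly.

**Step 4: The throughput of MP.** Let $\mathcal H(n)$ be the set of hot nodes, and put

$$\Delta(n)=\mathbb E\sum_{i\in\mathcal H(n)}\big(C_i(n)-p\big).$$

The set $\mathcal H(n+1)$ is determined by the end of TS $n$. Therefore

$$\Delta(n+1)=\lambda\,\mathbb E\sum_{i\in\mathcal H(n+1)}\big(C_i(n)-p\big).$$

For $n>M^2$, the sets $\mathcal H(n)$ and $\mathcal H(n+1)$ can differ in three ways:

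- A node enters by having a success while not hot. It adds at most 1 to the sum, and the expected number of such nodes is at most $3Kp\pi+K\eta$.
- A node leaves by being active with $E_i=0$. This removes a positive term.
- A node leaves by becoming stale. This increases the sum by at most 1, and the expected number of such nodes is at most $N\eta$.

With $\zeta=3Kp\pi+2N\eta$, we obtain $\Delta(n+1)\le\lambda(\Delta(n)+\zeta)$. Hence $\limsup_n\Delta(n)\le(L-1)\zeta$.

The expected throughput in TS $n$ is at most

$$\Delta(n)+p\,\mathbb E|\mathcal H(n)|+3Kp\pi+K\eta\le\Delta(n)+Kp+\zeta.$$

It follows that $g\le Kp+L\zeta$, and so

$$\limsup_{M\to\infty}g\le Kp\,(1+3L\pi). \tag{15}$$

Divide (14) by (15), and let $N\to\infty$, then $d\to\infty$, and then $\pi\to0$. The resulting lower bound on the ratio tends to $L/(1+p(L-1))$. ∎
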